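\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand\Var{\operatorname{Var}}
\newcommand\Bias{\operatorname{Bias}}
\newcommand\IMSE{\mathrm{IMSE}}
\newcommand\cN{\mathcal N}
\newcommand\cA{\mathcal A}
\newcommand\gp{\hat g_n^{pro}}
\newcommand\gm{\hat g_n^{GM}}
\newcommand\ph{\varphi_{x,h}}
\title{Sharp comparison of the projection and Gasser--M\"uller estimators in nonparametric regression with correlated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:}
A regression function is observed with correlated errors at $n$ points on each of $m$ experimental units. Benelmadani, Benhenni and Louhichi showed that their projection estimator has a smaller integrated mean squared error than the Gasser--M\"uller estimator for Wiener errors, $m=O(n)$ and bandwidths far below the optimal one. We expand the difference of the two errors, with exact constants, for general autocovariances whose derivative jumps on the diagonal, for every $m$, and for all bandwidths with $h\to0$ and $nh\to\infty$. When each estimator uses its best bandwidth, a phase transition appears. For Wiener errors, equidistant points and the Epanechnikov kernel, the Gasser--M\"uller estimator is better if $1\ll m\ll n^2$, the projection estimator is better if $m\gg n^2$, and it has a faster rate if $m\gg n^3$. We also give a necessary and sufficient condition for the projection estimator to be asymptotically unbiased.

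\medskip
\noindent\textbf{Keywords.} Nonparametric regression, repeated measurements, projection estimator, optimal bandwidth, aliasing.

\section{Introduction}

Growth curves and concentration curves are usually recorded on several subjects at the same instants. Different subjects are independent, but the measurements made on one subject are not. The usual model is
\begin{equation}\label{model}
Y_j(t_i)=g(t_i)+\varepsilon_j(t_i),\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
where $g$ is unknown and the $\varepsilon_j$ are independent copies of a centered process $\varepsilon$ with autocovariance $R$.

Hart and Wehrly (1986) \cite{HW} studied the kernel estimator of Gasser and M\"uller (1979) \cite{GM} (GM estimator) in this model with stationary errors. Benhenni and Rachdi (2007) \cite{BR} treated nonstationary errors, and Benhenni and Degras (2011) \cite{BD} treated local polynomials. When the derivative of $R$ has a jump $\alpha$ on the diagonal, the best bandwidth is of order $m^{-1/3}$. Optimal rates in related models were found by Cai and Yuan (2011) \cite{CY} and Berger et al.\ (2023) \cite{BHH}. The effect of the sampling grid on the variance was examined by Benelmadani (2019) \cite{Thesis} for the GM estimator, and by Benelmadani et al.\ (2018) \cite{Trap} for a trapezoidal rule.

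Our starting point is the work of Benelmadani, Benhenni and Louhichi (2020) \cite{BBL}. They constructed a projection estimator in the reproducing kernel Hilbert space RKHS($R$) and showed that its variance is asymptotically smaller than that of the GM estimator. For the integrated mean squared error (IMSE), their Theorem 6 gives
\begin{equation}\label{old}
mn^2h\,\big(\IMSE^{GM}(h)-\IMSE^{pro}(h)\big)\longrightarrow V>0,
\end{equation}
provided that $\varepsilon$ is a Wiener process, $m=O(n)$, $nh\to\infty$ and $nh^2\to0$. To our knowledge this is the strongest comparison available. Its conditions force $h=o(m^{-1/2})$, which excludes the optimal bandwidth. Other processes are excluded because the discretization bias of the projection estimator was only known to be $O(1/(nh))$.

We remove the restriction to the Wiener process and the conditions $m=O(n)$ and $nh^2\to0$. Our main result, Theorem \ref{main}, is
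\[
n^2\big(\IMSE^{GM}(h)-\IMSE^{pro}(h)\big)=\frac{V+o(1)}{mh}-(U+o(1))h^2+(1+o(1))S(nh),
\]
with an explicit constant $U$ and an explicit function $S\ge0$. The first term is the one in \eqref{old}. The second has the same order at the optimal bandwidth and can reverse the conclusion. The third dominates when $m$ is large, and leads to the phase transition of Theorem \ref{phase}.

The main step is the exact discretization bias of the projection estimator. Upper bounds of order $n^{-2}$ for kernel interpolation in $L^2$ are known for functions in the range of the covariance operator, see Schaback (2018) \cite{Sch} and Karvonen et al.\ (2026) \cite{KSW}. We need the pointwise leading term, for any $g\in C^2$. We obtain it from the relation between weights and derivative jumps used by Sacks and Ylvisaker (1966) \cite{SY} and in \cite{BBL}, together with a compactness argument of the kind used for integral equations by Anselone (1971) \cite{An}. The limit involves a signed measure with atoms at the endpoints, as in the continuous time linear estimation of Dette et al.\ (2016) \cite{DPZ}. The function $S$ is an aliasing sum of a type familiar in approximation theory, see Blu and Unser (1999) \cite{BU}.

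Section 2 presents the estimators and the assumptions. Section 3 evaluates the bias, the variance and the IMSE. Section 4 compares the estimators, and Section 5 applies the results to classical kernels. The proofs are in Section 6 and rely on four lemmas proved in the Appendix.

\section{The estimators and the assumptions}

Throughout, $g\in C^2([0,1])$. The design $T_n=\{t_i=F^{-1}(i/n),\ 1\le i\le n\}$ is generated by a positive density $f\in C^1([0,1])$ with distribution function $F$. We put $t_0=0$, $d_i=t_{i+1}-t_i$, and call $[t_i,t_{i+1}]$ a cell. Note that $t_n=1$, and that $d_i=1/(nf(t))+O(n^{-2})$ for $t$ in the cell. The matrices $R_{|T_n}=(R(t_i,t_j))_{i,j}$ are assumed invertible.

\subsection{Projection and GM estimators}

Let $\overline Y=m^{-1}\sum_jY_j$ and $\ph(t)=h^{-1}K((x-t)/h)$. For a function $u$, let $\Pi_nu$ be the linear combination of $R(t_1,\cdot),\dots,R(t_n,\cdot)$ that agrees with $u$ on $T_n$. Let $\pi(t)$ be the design point nearest to $t$.

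\begin{definition}
The projection estimator and the GM estimator are
\[
\gp(x)=\int\ph(t)\,\Pi_n\overline Y(t)\,dt,\qquad \gm(x)=\int\ph(t)\,\overline Y(\pi(t))\,dt .
\]
\end{definition}
The weights of $\gp$ are $R_{|T_n}^{-1}(f_{x,h}(t_i))_i$, where $f_{x,h}(t)=\int R(s,t)\ph(s)\,ds$. It is therefore the estimator of \cite{BBL}.

Without modification, both estimators have in general a bias of order one near $0$ and $1$, and the expansions of \cite{BBL} are derived at interior points. We fix an interval $J=[x_0,x_1]\subset\,]0,1[$ and a density $w$ which is positive and Lipschitz on $J$ and zero elsewhere. We write $\|u\|_w^2=\int u^2w$ and
\[
\IMSE(h)=\mathbb E\|\hat g_n-g\|_w^2 .
\]
Bandwidths satisfy $0<h\le h_0$, where $J'=[x_0-h_0,x_1+h_0]\subset\,]0,1[$. Boundary corrections are not considered.

\subsection{Assumptions and comments}

\begin{itemize}
\item[(A)] $R$ is continuous. Its derivatives $R^{(0,1)}$ and $R^{(0,2)}$ exist off the diagonal and extend continuously to each of the triangles $\{s\le t\}$ and $\{s\ge t\}$.
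\item[(B)] The jump $\alpha(t)=R^{(0,1)}(t,t^-)-R^{(0,1)}(t,t^+)$ is positive and Lipschitz on $[0,1]$.
\item[(D)] $K$ is even, continuous on $\mathbb R$ and supported in $[-1,1]$, with $\int K=1$ and $K'$ Lipschitz on $[-1,1]$.
\end{itemize}
The labels follow \cite{BBL}, as does the notation
\[
A=\int K^2,\qquad B=\int z^2K(z)\,dz,\qquad C_K=\iint|y-z|K(y)K(z)\,dy\,dz .
\]
We do not use Assumption (C) of \cite{BBL}, which requires the functions $R^{(0,2)}(\cdot,t^+)$ to form a bounded subset of RKHS($R$).

For a finite signed measure $\mu$ on $[0,1]$, let $\|\mu\|$ be its total variation, and put
\[
\mu(u)=\int u\,d\mu,\qquad R\mu(t)=\int R(s,t)\,\mu(ds),\qquad R_2\mu(t)=\int_{s\ne t}R^{(0,2)}(s,t)\,\mu(ds).
\]

\begin{lemma}\label{structure}
Under (A) and (B), $(R\mu)''=R_2\mu-\alpha\mu$ as distributions on $]0,1[$. If $R\mu\in C^2([0,1])$, then
\[
\mu=a_\mu\delta_0+\psi_\mu(t)\,dt+a'_\mu\delta_1,
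\]
where $\psi_\mu\in C([0,1])$ and $\alpha\psi_\mu=R_2\mu-(R\mu)''$ on $]0,1[$.
\end{lemma}

The bias depends on the exact linear relations $\int\varepsilon\,d\nu=0$ satisfied by the errors, that is, on the spaces
\[
\cN=\{\nu:R\nu=0\},\qquad \cN_0=\{\nu\in\cN:a_\nu=0\}.
\]
We write $g\perp\cN$ if $\nu(g)=0$ for all $\nu\in\cN$. For the IMSE we shall assume the following.
\begin{itemize}
\item[(C$'$)] Either (i) $g\perp\cN$, or (ii) $\cN=\mathbb R\delta_0$ and $R$ is $C^3$ on the triangle $\{s\le t\}$.
\end{itemize}
Case (i) holds for every $g$ when $\cN=\{0\}$. Case (ii) covers the Wiener process, again for every $g$.

The general results of \cite{BBL} assume (C) and the invertibility of $R$ on all finite sets. These conditions imply $\cN=\{0\}$. Indeed, any $\nu\in\cN$ annihilates RKHS($R$), so (C) gives $R_2\nu=0$ and $\psi_\nu=0$. Then $\nu$ is carried by $\{0,1\}$ and must vanish. The converse is false. For $R(s,t)=e^{\min(s,t)}$ we have $\cN=\{0\}$, while $R^{(0,2)}(\cdot,t^+)$ is discontinuous and (C) fails.

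\section{Local asymptotic results}

Assumptions (A), (B) and (D) are in force from now on. Unless stated otherwise, limits are taken as $h\to0$ and $nh\to\infty$, with $m\ge1$ arbitrary, and are uniform in $x\in J$. The kernel estimator based on complete trajectories has bias $\beta_h(x)$ and variance $\sigma_{x,h}^2/m$, where (see \cite{BR} and Section \ref{pfvar})
\begin{align}
\beta_h(x)&=\int\ph\, g-g(x)=\tfrac12Bh^2g''(x)+o(h^2),\label{beta}\\
\sigma_{x,h}^2&=\int\ph f_{x,h}=R(x,x)-\tfrac12C_K\alpha(x)h+O(h^2).\label{sigma}
\end{align}

\subsection{Evaluation of the bias}

\begin{theorem}\label{bias}
Let $k=2$ if $g\perp\cN$, let $k=1$ if $g\perp\cN_0$ but not $g\perp\cN$, and let $k=0$ otherwise. There is a function $b_g\in C([0,1])$, depending only on $g$, $R$ and $f$, such that
\[
\Bias\gp(x)=\beta_h(x)+n^{-k}\big(b_g(x)+o(1)\big).
\]
\begin{enumerate}
\item If $k=2$, then $b_g=(g''-R_2\mu)/(12f^2)$ on $]0,1[$, for a measure $\mu$ with $R\mu=g$. When $\cN\ne\{0\}$, this measure is singled out by \eqref{normal} below.
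\item If $k=0$, then $b_g\not\equiv0$. Hence $\gp$ is asymptotically unbiased at all points of $]0,1[$ if and only if $g\perp\cN_0$.
\item In case (ii) of (C$'$), $\Bias\gp=\beta_h+n^{-2}(b_{\tilde g}+o(1))$, where $\tilde g=g-g(0)R^{(1,0)}(0,\cdot)/\alpha(0)$ satisfies $\tilde g\perp\cN$.
\end{enumerate}
\end{theorem}
Under (C$'$) we denote by $b^{pro}$ the coefficient of $n^{-2}$.

\begin{example}\rm
If $R(s,t)=\sigma^2\min(s,t)$, then $R_2\mu=0$. If $R(s,t)=\sigma^2e^{-\gamma|s-t|}$, then $R_2\mu=\gamma^2R\mu$. If $R(s,t)=e^{\min(s,t)}$, then $R_2\mu=(R\mu)'$. Thus $12f^2b^{pro}$ equals $g''$, $g''-\gamma^2g$ and $g''-g'$ respectively.
\end{example}

\begin{example}\rm
The two slower orders occur. Take $f\equiv1$ and $\varepsilon(t)=W(t)-c\int_0^1W$, where $W$ is a standard Wiener process. Then $\cN$ is spanned by $(1-c)\delta_0+c\,dt$. For $c=1/2$, \eqref{normal} gives the additional bias $-(g(0)+\int_0^1g+o(1))/(12n)$. For $c=1$ it gives $\mathbb E\gp\to g-\int_0^1g$, although $R$ is invertible on every finite set.
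\end{example}

The bias of the GM estimator has an oscillating part. Let $\chi_1$ be the $1$-periodic function equal to $y$ on $[-\frac12,\frac12[$, and let $\widehat K(\omega)=\int K(z)\cos(\omega z)\,dz$. Put
\[
\zeta_\lambda(y)=\int K(z)\chi_1(y-\lambda z)\,dz,\qquad
Q(\lambda)=\int_0^1\zeta_\lambda^2=\sum_{l\ge1}\frac{\widehat K(2\pi l\lambda)^2}{2\pi^2l^2},
\]
where the last equality is Parseval's identity. Finally put
\[
Z(x)=\frac{g'(x)}{f(x)}\,\zeta_{nhf(x)}(nF(x)),\qquad
S(\lambda)=\int\frac{g'(x)^2}{f(x)^2}\,Q(\lambda f(x))\,w(x)\,dx .
\]
By (D), $\widehat K(\omega)=O(\omega^{-2})$. Hence $Q(\lambda)$ and $S(\lambda)$ are $O(\lambda^{-4})$.

\begin{proposition}\label{biasGM}
Let $b^{GM}=g''/(24f^2)+g'f'/(12f^3)$. Then
\[
\Bias\gm(x)=\beta_h(x)+n^{-2}\big(b^{GM}(x)+o(1)\big)+X'(x),
\]
where the function $X=X_{n,h}$ satisfies
\[
X'(x)=-\frac{Z(x)}n+O(n^{-2}),\qquad |X(x)|\le \frac C{n^2}\Big(Q(nhf(x))^{1/2}+h\Big).
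\]
If instead $n\to\infty$ with $nh$ bounded, then $n^2\|\Bias\gm\|_w^2=S(nh)+o(1)$.
\end{proposition}

\subsection{Evaluation of the variance}

The first formula below is proved in \cite[Proposition 8]{BBL} under (C). Here it requires neither (C) nor (C$'$). The second is known \cite{Thesis}, and we include a short proof.

\begin{proposition}\label{var}
With $\epsilon_n=n^{-2}+n^{-3}h^{-2}$,
\[
m\Var\gp(x)=\sigma_{x,h}^2-\frac{A\,\alpha(x)}{12n^2hf^2(x)}+O(\epsilon_n),\qquad
m\Var\gm(x)=\sigma_{x,h}^2+O(\epsilon_n).
\]
Moreover, both quantities are $\sigma_{x,h}^2+O(1/n)$ as $n\to\infty$, uniformly in $h\in\,]0,h_0]$.
\end{proposition}

\subsection{IMSE and optimal bandwidth}

Let $M(h)=m^{-1}\int\sigma_{x,h}^2w(x)\,dx+\|\beta_h\|_w^2$ be the IMSE for complete trajectories. We keep it unexpanded, so that it cancels exactly in the comparison.

\begin{theorem}\label{imse}
Suppose that (C$'$) holds, and let $V=\frac A{12}\int\alpha w/f^2$. Then
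\begin{align*}
\IMSE^{pro}(h)&=M(h)+\frac{h^2}{n^2}\Big(B\int g''b^{pro}w+o(1)\Big)-\frac{V+o(1)}{mn^2h},\\
\IMSE^{GM}(h)&=M(h)+\frac{h^2}{n^2}\Big(B\int g''b^{GM}w+o(1)\Big)+(1+o(1))\frac{S(nh)}{n^2}.
\end{align*}
\end{theorem}

To optimize the bandwidth, put
\[
c_0=\int R(x,x)w(x)\,dx,\qquad c_1=\frac{C_K}2\int\alpha w,\qquad c_2=\frac{B^2}4\|g''\|_w^2 .
\]
We use the following assumption. Its last part holds for all small $h_0$ by \eqref{beta}.
\begin{itemize}
\item[(H)] $K\ge0$, $g''\not\equiv0$ on $J$, and $\|\beta_h\|_w^2\ge c_2h^4/2$ for $h\le h_0$.
\end{itemize}
Let $\theta=(c_1/(4c_2))^{1/3}$, $h^*=\theta m^{-1/3}$ and $\IMSE_*=\inf_{0<h\le h_0}\IMSE(h)$. Since the infimum need not be attained, we call $h$ \emph{optimal} if $\IMSE(h)\le\IMSE_*+(mn)^{-4}$.

\begin{corollary}[Optimal bandwidth]\label{opt}
Under (C$'$) and (H), $\IMSE_*^{pro}=O(m^{-1}+n^{-4})$ as $n\to\infty$. If $m\to\infty$ and $m=o(n^3)$, the optimal bandwidths of $\gp$ satisfy $h\sim h^*$.
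\end{corollary}
The order $m^{-1}+n^{-4}$ is the minimax order found in \cite{CY} for two derivatives and a common design.

\section{Comparison with the Gasser and M\"uller estimator}

Let $\Delta(h)=\IMSE^{GM}(h)-\IMSE^{pro}(h)$. Subtracting the two expansions of Theorem \ref{imse} gives our main result.

\begin{theorem}\label{main}
Suppose that (A), (B), (C$'$) and (D) hold, and let
\[
V=\frac A{12}\int\frac{\alpha w}{f^2},\qquad U=B\int g''\,(b^{pro}-b^{GM})\,w .
\]
If $h\to0$ and $nh\to\infty$, then, with no condition on $m$,
\[
n^2\Delta(h)=\frac{V+o(1)}{mh}-(U+o(1))h^2+(1+o(1))S(nh).
\]
\end{theorem}

In particular, \eqref{old} holds for all these error processes as soon as $mh^3\to0$ and $m=o(n^4h^3)$. Both conditions follow from those of \cite[Theorem 6]{BBL}. (The factor $A$ appears in the proof of that theorem, though not in its statement.) If $U<0$, the projection estimator is eventually better in every regime. For Ornstein--Uhlenbeck errors, $U$ can have either sign.

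We now let each estimator use its own best bandwidth. Put $\Delta_*=\IMSE_*^{GM}-\IMSE_*^{pro}$, and write $a\ll b$ for $a=o(b)$.

\begin{theorem}\label{phase}
Suppose in addition that (H) holds. Let $r\ge2$ and $n\to\infty$.
\begin{enumerate}
\item If $S(\lambda)=O(\lambda^{-2r})$ and $1\ll m\ll n^{3r/(r+1)}$, then
\[
n^2m^{2/3}\Delta_*\longrightarrow\kappa:=V/\theta-U\theta^2 .
\]
\item If $\inf_{\lambda\ge0}(1+\lambda)^{2r}S(\lambda)>0$ and $m\gg n^{3r/(r+1)}$, then $\liminf\Delta_*/\xi>0$, where
\[
\xi=\min\big(m^{2r/3}n^{-2r-2},\ n^{-4(r+1)/(r+2)}\big).
\]
If also $S(\lambda)=O(\lambda^{-2r})$, then $\Delta_*\asymp\xi$.
\item If $\inf_{\lambda\ge0}(1+\lambda)^{2r}S(\lambda)>0$ and $m\gg n^{4(r+1)/(r+2)}$, then $\IMSE_*^{GM}/\IMSE_*^{pro}\to\infty$.
\end{enumerate}
\end{theorem}

The projection estimator requires the knowledge of $R$, but its gain in variance does not. Let $L_n$ denote piecewise linear interpolation on $T_n$, and let $\hat g_n^{lin}(x)=\int\ph\, L_n\overline Y$ be the estimator of Clark (1977) \cite{Cl}.

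\begin{proposition}\label{lin}
Proposition \ref{var}, Corollary \ref{opt} and Theorems \ref{imse}--\ref{phase} remain true, without (C$'$), when $\gp$ is replaced by $\hat g_n^{lin}$ and $b^{pro}$ by $g''/(12f^2)$.
\end{proposition}

\section{Application to classical kernels}

For an integer $p\ge1$, let $K_p$ be the kernel proportional to $(1-z^2)^p$ on $[-1,1]$. Thus $K_1$ is the Epanechnikov kernel and $K_2$ is the quartic kernel.

\begin{proposition}\label{kernels}
Let $K=K_p$ and $g'\not\equiv0$ on $J$. There are $c,C>0$ such that
\[
c(1+\lambda)^{-2p-4}\le S(\lambda)\le C(1+\lambda)^{-2p-2},\qquad\lambda\ge0 .
\]
If $p$ is odd, or if $f'g'\not\equiv0$ on $J$, then $S(\lambda)\asymp(1+\lambda)^{-2p-2}$.
\end{proposition}
In the last two cases, all the conditions on $S$ in Theorem \ref{phase} hold with $r=p+1$.

\begin{corollary}\label{wiener}
Let $R(s,t)=\sigma^2\min(s,t)$, $f\equiv1$ and $K=K_p$, and suppose that (H) holds. Then
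\[
\kappa=-\frac{A\sigma^2}{12\,\theta}\,\frac{p}{(p+1)(4p+3)}<0 .
\]
In particular, the following holds as $n\to\infty$.
\begin{center}\rm
\begin{tabular}{|l|c|c|c|}
\hline
Kernel & $\Delta_*<0$ & $\Delta_*>0$ & $\IMSE_*^{GM}/\IMSE_*^{pro}\to\infty$\\ \hline
Epanechnikov & $1\ll m\ll n^2$ & $m\gg n^2$ & $m\gg n^3$\\ \hline
Quartic & $1\ll m\ll n^{9/4}$ & $m\gg n^{12/5}$ & $m\gg n^{10/3}$\\ \hline
\end{tabular}
\end{center}
For the quartic kernel and $n^{9/4}\ll m\ll n^{12/5}$, let $h_c$ minimize $M$, and let $\delta\in[0,\frac14]$ be the distance from $nh_c$ to $\frac12\mathbb Z$. Then
\begin{equation}\label{resonance}
n^2m^{2/3}\Delta_*=\frac{25\sigma^2}{77\,\theta}\Big(\delta^2-\frac1{90}\Big)+o(1).
\end{equation}
\end{corollary}

Thus, in this setting and for $1\ll m=O(n)$, optimizing the bandwidths reverses the ordering \eqref{old}, whatever the non-affine function $g$. The tables of \cite{BBL} use $n=10$ and include the boundary region, so they do not conflict with this asymptotic statement. We make no claim on the sign of $\Delta_*$ at the critical orders, such as $m\asymp n^2$ for $K_1$. Theorem \ref{main} still applies there.

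\section{Proofs}

We write $\varphi=\ph$, and $C$ denotes a constant which may change from line to line. On the cell $[t_i,t_{i+1}]$ put $P_n(t)=\frac12(t-t_i)(t_{i+1}-t)$ and $\eta(t)=\pi(t)-t$.

Let $\varpi_n\ge0$ be $O(n^{-2})$, with integral $d_i^3/12$ on each cell that meets $J'$. Both $P_n$ and $\eta^2$ are examples. The function $\varphi$ is $O(1/h)$, has Lipschitz constant $O(h^{-2})$, and is supported on $O(nh)$ cells. Freezing the factors other than $\varpi_n$ on each cell therefore gives, for continuous $v$,
\begin{equation}\label{riemann}
\int\varphi\, v\,\varpi_n=\frac{v(x)+o(1)}{12n^2f^2(x)},\qquad
\int\alpha\varphi^2\varpi_n=\frac{A\,\alpha(x)}{12n^2hf^2(x)}+O(\epsilon_n).
\end{equation}

\subsection{Proof of Lemma \ref{structure}.}
For fixed $s$, the second distributional derivative of $R(s,\cdot)$ on $]0,1[$ is $R^{(0,2)}(s,\cdot)-\alpha(s)\delta_s$. Integration with respect to $\mu$ gives the identity. If $R\mu\in C^2$, the identity shows that $\mu$ has a bounded density on $]0,1[$. By (A) and dominated convergence, $R_2\mu$ is then continuous on $]0,1[$ and has limits at both ends. $\Box$

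\subsection{Proof of Theorem \ref{bias}.}
We apply Lemma \ref{stable}(b) of the Appendix to $u_n=n^{k-2}g$. Its hypotheses hold by the definition of $k$. With the forms $\Lambda_1,\Lambda_2$ of \eqref{forms}, the limit measure $\mu$ is the unique solution of
\begin{equation}\label{normal}
\begin{gathered}
R\mu=1_{\{k=2\}}\,g,\qquad \Lambda_1(\nu,\mu)=1_{\{k=1\}}\,\nu(g)\quad(\nu\in\cN),\\
\Lambda_2(\nu,\mu)=1_{\{k=0\}}\,\nu(g)\quad(\nu\in\cN_0).
\end{gathered}
\end{equation}
Moreover, uniformly on $J'$,
\begin{equation}\label{interp}
\Pi_ng-g=-n^{2-k}P_n\,(\alpha\psi_\mu+o(1)).
\end{equation}
Since $\Bias\gp=\beta_h+\int\varphi(\Pi_ng-g)$, formula \eqref{riemann} gives the expansion with $b_g=-\alpha\psi_\mu/(12f^2)$. Part 1 follows from Lemma \ref{structure}.

Let $k=0$. Then $\mu\in\cN$ and $\Lambda_1(\mu,\mu)=0$, so $a_\mu=0$. If $\psi_\mu$ were zero, we would have $\nu(g)=\Lambda_2(\nu,\mu)=0$ for all $\nu\in\cN_0$, contrary to $k=0$. This proves Part 2.

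In case (ii) of (C$'$) we have $R(0,\cdot)=0$. Let $v=R^{(1,0)}(0,\cdot)$, computed in the triangle $\{s\le t\}$. Since $R^{(0,1)}(0,0^+)=0$, the symmetry of $R$ gives $v(0)=\alpha(0)$. For $t\ge t_1$ put
\[
v_n(t)=\frac{R(t_1,t)}{t_1}=\frac1{t_1}\int_0^{t_1}R^{(1,0)}(s,t)\,ds,
\]
and extend $v_n$ to $[0,t_1]$ by its Taylor polynomial of degree two at $t_1$. Then $v_n\to v$ in $C^2([0,1])$, and $\Pi_nv_n=v_n$ on $[t_1,1]$. The functions $u_n=g-g(0)v_n/v_n(0)$ vanish at $0$ and converge to $\tilde g$ in $C^2$. They satisfy $\Pi_nu_n-u_n=\Pi_ng-g$ on $[t_1,1]$. Lemma \ref{stable}(b) now gives \eqref{interp} with $k=2$ and the measure associated with $\tilde g$. $\Box$

\subsection{Proof of Proposition \ref{biasGM}.}
Let $\chi_2=\chi_1^2/2-1/24$. This is the periodic primitive of $\chi_1$ with mean zero. On a cell with $i\ge1$ we have $\eta=-d_i\chi_1(y)$, where $y=(t-t_i)/d_i=nF(t)-i+O(1/n)$. The function $\eta^2/2$ is Lipschitz, with derivative $-\eta$. For $u$ with Lipschitz derivative, define on $J'$
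\begin{equation}\label{H}
H_u=-u'\Big(\frac{\eta^2}2-\frac1{24n^2f^2}\Big)=-\frac{u'}{n^2f^2}\,\chi_2(nF)+O(n^{-3}).
\end{equation}
Almost everywhere,
\begin{equation}\label{Hprime}
H_u'=u'\eta-\frac12u''\eta^2+\frac1{24n^2}\Big(\frac{u'}{f^2}\Big)'.
\end{equation}
Taylor's formula gives $g\circ\pi-g=g'\eta+\frac12g''\eta^2+o(n^{-2})$. Hence
\[
g\circ\pi-g=H_g'+g''\eta^2-\frac1{24n^2}\Big(\frac{g'}{f^2}\Big)'+o(n^{-2}).
\]
We integrate against $\varphi$ and use \eqref{riemann}. This gives the expansion of the bias with $X(x)=\int\ph H_g$, because $g''/(12f^2)-(g'/f^2)'/24=b^{GM}$.

Put $\lambda=nhf(x)$. By \eqref{H} and Lemma \ref{osc}(b), applied to $K$ and to $K'$,
\begin{align*}
X(x)&=-\frac{g'(x)}{n^2f^2(x)}\int K(z)\chi_2(nF(x)-\lambda z)\,dz+O(hn^{-2}),\\
X'(x)&=-\frac{g'(x)}{n^2hf^2(x)}\int K'(z)\chi_2(nF(x)-\lambda z)\,dz+O(n^{-2}).
\end{align*}
After an integration by parts, the second integral equals $\lambda\zeta_\lambda(nF(x))$. The first is a value of the periodic primitive of $\zeta_\lambda$ with mean zero, so its modulus is at most $\int_0^1|\zeta_\lambda|\le Q(\lambda)^{1/2}$. Both claims on $X$ follow.

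Now let $nh$ be bounded, so that $\beta_h=O(n^{-2})$. We have $\chi_1(y)=\chi_1(nF(t))+O(1/n)$ outside a set of measure $O(1/n)$. Therefore
\[
n(g\circ\pi-g)+\frac{g'}f\chi_1(nF)\longrightarrow0\quad\text{in }L^2(J').
\]
Young's inequality and Lemma \ref{osc}(b) give $\|n\Bias\gm+Z\|_w\to0$. Lemma \ref{average} completes the proof. $\Box$

\subsection{Proof of Proposition \ref{var}.}\label{pfvar}
\textbf{Projection estimator.} Let $\mu_n$ be the measure on $T_n$ formed by the weights, so that $R\mu_n=\Pi_nf_{x,h}$. Then $m\Var\gp=\mu_n(f_{x,h})=\int\varphi\,R\mu_n$. With $e_n=\Pi_nf_{x,h}-f_{x,h}$, this reads
\[
m\Var\gp(x)-\sigma_{x,h}^2=\int\varphi\, e_n .
\]
We have $f_{x,h}\perp\cN$ and $f_{x,h}''=R_2(\varphi\,dt)-\alpha\varphi$. Thus $\|f_{x,h}\|_\infty+\|f_{x,h}''\|_1\le C$, and Lemma \ref{stable}(a) gives $\|\mu_n\|\le C$, uniformly in $x$ and $h\le h_0$. Consequently $e_n''=\alpha\varphi+O(1)$ inside the cells. Since $e_n$ vanishes on $T_n$, formula \eqref{green} gives $\sup_{J'}|e_n|=O(1/n)$, which proves the uniform bound. It also gives
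\[
e_n=-P_n\big(\alpha\varphi+O(1+n^{-1}h^{-2})\big)\quad\text{on }J',
\]
and \eqref{riemann} yields the expansion.

\medskip\noindent
\textbf{GM estimator.} Put $\cA(t)=\int_0^t\alpha$ and write
\begin{equation}\label{split}
R(s,t)=\cA(\min(s,t))+\tilde R(s,t).
\end{equation}
The kernel $\tilde R$ is symmetric, and its derivative has no jump on the diagonal. Hence the functions $\partial_t\tilde R(s,\cdot)$ are bounded and Lipschitz, uniformly in $s$. Since $K$ is even, Taylor expansion of the two terms of \eqref{split} gives \eqref{sigma}.

Let $L$ be Lipschitz and supported in $[-1,1]$, with $L'$ of bounded variation. Let $u'$ be Lipschitz. By \eqref{Hprime}, $u\circ\pi-u=H_u'+O(n^{-2})$. Integration by parts, \eqref{H} and Lemma \ref{osc}(a) give
\begin{equation}\label{quad}
\int\frac1hL\Big(\frac{x-t}h\Big)(u\circ\pi-u)(t)\,dt=O(\epsilon_n).
\end{equation}
Let $\Phi(t)=\int_t^1\varphi$ and $u(t)=\int\varphi(s)\big(\tilde R(\pi(s),t)+\tilde R(s,t)\big)ds$. Since $\pi$ is nondecreasing, it commutes with the minimum. Therefore
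\[
m\Var\gm(x)-\sigma_{x,h}^2=\int2\varphi\Phi\,(\cA\circ\pi-\cA)+\int\varphi\,(u\circ\pi-u).
\]
It remains to apply \eqref{quad} with $L(z)=2K(z)\int_{-1}^zK$ and with $L=K$. The uniform bound follows from the same identity and $\eta=O(1/n)$. $\Box$

\subsection{Proof of Theorem \ref{imse}.}
Proposition \ref{var} gives the variances, since $\epsilon_n=o(n^{-2}h^{-1})$. The squared bias of $\gp$ follows from Theorem \ref{bias}, \eqref{beta} and $n^{-4}=o(h^2n^{-2})$.

For the GM estimator write $S=S(nh)$. By Proposition \ref{biasGM},
\begin{align*}
\|\Bias\gm\|_w^2={}&\|\beta_h\|_w^2+\frac{h^2}{n^2}\Big(B\int g''b^{GM}w+o(1)\Big)\\
&+2\int_J\beta_hX'w+\frac1{n^2}\big\|Z+O(1/n)\big\|_w^2 .
\end{align*}
By Lemma \ref{average} and $1/n=o(h)$, the last term is $n^{-2}(S+o(S+h^2))$.

For the cross term we integrate by parts:
\[
\int_J\beta_hX'w=\big[\beta_hXw\big]_{x_0}^{x_1}-\int_J\beta_hXw'-\int_J\beta_h'Xw .
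\]
The first two terms are $o(h^2n^{-2})$, because $\beta_h=O(h^2)$ and $X=o(n^{-2})$. Since $K$ is even and $g'\in C^1$, we have $\beta_h'=o(h)$. By the bound on $X$ and the Cauchy--Schwarz inequality, the third term is
\[
o(h)\,n^{-2}(\sqrt S+h)=o\big(n^{-2}(S+h^2)\big).
\]
This proves Theorem \ref{imse}, and hence Theorem \ref{main}. $\Box$

\subsection{Proof of Corollary \ref{opt}.}\label{pfopt}
For either estimator put $\mathcal E(h)=\IMSE(h)-c_0/m$. Uniformly in $h\le h_0$, we have $\Bias\gp=\beta_h+O(n^{-2})$ by \eqref{interp}, and $\Bias\gm=\beta_h+O(1/n)$. The choice $h=1/n$ proves the first claim.

Now let $n,m\to\infty$. We record three facts.
\begin{itemize}
\item[(F1)] If $nh$ is bounded, then $\mathcal E(h)\ge-C/(mn)$, by \eqref{sigma} and Proposition \ref{var}.
\item[(F2)] If $h$ is bounded away from $0$, then $\liminf\mathcal E(h)>0$, by (H).
\item[(F3)] If $h\to0$ and $nh\to\infty$, Theorem \ref{imse} gives
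\[
\mathcal E^{pro}(h)=-(c_1+o(1))\frac hm+(c_2+o(1))h^4 .
\]
The same formula holds for $\mathcal E^{GM}$, with the additional nonnegative term $(1+o(1))S(nh)/n^2$.
\end{itemize}
The function $-c_1z+c_2z^4$ has its unique minimum $-\frac34c_1\theta$ at $z=\theta$. If $m=o(n^3)$, then $1/(mn)=o(m^{-4/3})$. Applying (F1)--(F3) along subsequences, we obtain for either estimator
\begin{equation}\label{local}
\mathcal E(h)\le-\big(\tfrac34c_1\theta+o(1)\big)m^{-4/3}\quad\Longrightarrow\quad h\sim h^* .
\end{equation}
For $\gp$ the inequality holds at $h^*$ by (F3), and hence at every optimal bandwidth. $\Box$

\subsection{Proof of Theorem \ref{phase}.}
Let $h_{GM}$ and $h_{pro}$ be optimal bandwidths. Then
\begin{equation}\label{sandwich}
\Delta(h_{GM})-(mn)^{-4}\le\Delta_*\le\Delta(h_{pro})+(mn)^{-4}.
\end{equation}

\noindent\textbf{Part 1.} For $h\asymp h^*$, the condition on $m$ gives $nh\to\infty$ and $S(nh)=o(h^2)$. By (F3), the inequality in \eqref{local} holds at $h^*$ for both estimators. Hence $h_{GM}\sim h_{pro}\sim h^*$. By Theorem \ref{main}, both ends of \eqref{sandwich} are $(\kappa+o(1))n^{-2}m^{-2/3}$.

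\medskip\noindent\textbf{Part 2.} Put $\bar h=\max(m^{-1/3},n^{-(r+1)/(r+2)})$. Then
\[
n\bar h\to\infty,\qquad m^{-1}\le\bar h^3,\qquad \xi=n^{-2}(n\bar h)^{-2r}\le\bar h^4,\qquad n^{-2}\bar h^2=o(\xi).
\]
The last relation uses $m\gg n^{3r/(r+1)}$. Every subsequence has a further subsequence on which $h=h_{GM}$ falls into one of three cases.

\emph{First case: $nh$ is bounded.} Propositions \ref{biasGM} and \ref{var} give $\Delta(h)\ge cn^{-2}-C/(mn)$ for some $c>0$. Since $m\gg n$, we get $\Delta_*/\xi\to\infty$.

\emph{Second case: $nh\to\infty$ and $h=O(\bar h)$.} Here $S(nh)\ge cn^2\xi$ and $h^2=o(n^2\xi)$. Theorem \ref{main} and \eqref{sandwich} give $\liminf\Delta_*/\xi>0$.

\emph{Third case: $h/\bar h\to\infty$.} By (F2) and (F3), $\mathcal E^{GM}(h)\ge ch^4$, whereas $\mathcal E^{pro}(\bar h)=O(\bar h^4)$. Again $\Delta_*/\xi\to\infty$.

This proves the lower bound. Suppose now that $S(\lambda)=O(\lambda^{-2r})$. When $\bar h=m^{-1/3}$ we have $m=o(n^3)$, so $h_{pro}\sim h^*$, and Theorem \ref{main} gives $\Delta(h_{pro})=O(\xi)$. Otherwise $\xi=\bar h^4$, and $\mathcal E^{GM}(\bar h)=O(\xi)$ by (F3). In that case, for all $h\le h_0$,
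\[
\mathcal E^{pro}(h)\ge-\frac Cm\Big(h+\frac1n\Big)+\frac{c_2}4h^4-\frac C{n^4}\ge-C\bar h^4 .
\]
In both situations $\Delta_*\le C\xi$.

\medskip\noindent\textbf{Part 3.} Here $\xi=n^{-4(r+1)/(r+2)}\gg m^{-1}+n^{-4}$. The claim follows from Part 2 and Corollary \ref{opt}. $\Box$

\subsection{Proof of Proposition \ref{lin}.}
On $J'$ we have $L_ng-g=P_n(g''+o(1))$, which replaces \eqref{interp}. For the variance we use \eqref{split}. As for the GM estimator, the contribution of $\tilde R$ to $m\Var\hat g_n^{lin}-\sigma_{x,h}^2$ has the form $\int\varphi(L_nu-u)$, with $u'$ uniformly Lipschitz. It is therefore $O(n^{-2})$.

The sum of the weights located to the right of $t$ is the mean $\bar\Phi(t)$ of $\Phi$ over the cell containing $t$. The other contribution is thus
\[
\int\alpha(\bar\Phi^2-\Phi^2)=-\int\alpha(\Phi-\bar\Phi)^2-2\int\alpha\bar\Phi(\Phi-\bar\Phi).
\]
Since $\|\Phi-\bar\Phi\|_1=O(1/n)$, this is $O(1/n)$ uniformly in $h$. The last integral is $O(n^{-2})$, because $\alpha$ is Lipschitz and $\Phi-\bar\Phi$ has mean zero on each cell. On the cells that meet the support of $\varphi$,
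\[
\Phi(t)-\bar\Phi(t)=-\varphi(t)\Big(t-\frac{t_i+t_{i+1}}2\Big)+O(n^{-2}h^{-2}),
\]
and the difference vanishes elsewhere. By \eqref{riemann}, Proposition \ref{var} holds for $\hat g_n^{lin}$. The subsequent proofs use no other property of $\gp$. $\Box$

\subsection{Proof of Proposition \ref{kernels}.}
Repeated integration by parts gives $\widehat K_p(\omega)=(2p+1)!!\,\omega^{-p-1}T(\omega)$, where
\[
T(\omega)=\sin\Big(\omega-\frac{p\pi}2\Big)+\frac{p(p+1)}{2\omega}\cos\Big(\omega-\frac{p\pi}2\Big)+O(\omega^{-2}).
\]
The upper bound follows. For odd $p$, $|T(\omega)|+|T(2\omega)|$ is bounded below for large $\omega$, because $\cos\omega$ and $\cos2\omega$ have no common zero. For even $p$,
\[
|T(2\omega)-2\cos\omega\;T(\omega)|=\frac{p(p+1)}{4\omega}(1+2\cos^2\omega)+O(\omega^{-2}),
\]
so $|T(\omega)|+|T(2\omega)|\ge c/\omega$ for large $\omega$. The terms $l=1,2$ of $Q$ now give the lower bounds for large $\lambda$. The terms $l$ and $2l$, with $l$ large, show that $Q(\lambda)>0$ for each $\lambda>0$. Since $Q$ is continuous and $Q(0)=1/12$, the bounds extend to all $\lambda\ge0$.

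Finally, suppose that $f'g'$ does not vanish on a closed interval $I\subset J$. The change of variable $z=f(x)$ shows that $\int_IT(2\pi\lambda f(x))^2dx$ is bounded below for large $\lambda$. This gives $S(\lambda)\ge c\lambda^{-2p-2}$. $\Box$

\subsection{Proof of Corollary \ref{wiener}.}
Here $V=A\sigma^2/12$, $U=B\|g''\|_w^2/24$ and $\theta^3=C_K\sigma^2/(2B^2\|g''\|_w^2)$. Hence
\[
\kappa=\frac{A\sigma^2}{12\,\theta}\Big(1-\frac{C_K}{4AB}\Big).
\]
For $K=K_p$ we have $B=1/(2p+3)$. An integration by parts gives
\[
C_K=4\int zK(z)\int_{-1}^zK(y)\,dy\,dz=\frac2{p+1}\int(1-z^2)K^2(z)\,dz=\frac{4(2p+1)A}{(p+1)(4p+3)} .
\]
This yields the value of $\kappa$. The table follows from Theorem \ref{phase} and Proposition \ref{kernels}. For $K_1$ we take $r=2$. For $K_2$ we take $r=3$ in Part 1, and $r=4$ in Parts 2 and 3.

It remains to prove \eqref{resonance}. Put $\tau=n^{-2}m^{-2/3}$. By \eqref{beta}, \eqref{sigma} and (H), $h_c\sim h^*$. For the Wiener process $\sigma_{x,h}^2$ is affine in $h$. Also $\partial_h\beta_h=Bhg''+o(h)$ and $\partial_h^2\beta_h=Bg''+o(1)$. Thus $M''(h)\sim12c_2h^2$, and for $h\sim h^*$,
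\[
M(h)-M(h_c)=(6c_2\theta^2+o(1))\,\tau\,(nh-nh_c)^2 .
\]
Theorem \ref{imse} and Corollary \ref{opt} then give, for $h\sim h^*$,
\begin{equation}\label{res2}
\begin{split}
\IMSE^{GM}(h)-\IMSE_*^{pro}={}&\tau\big(\kappa+o(1)+(6c_2\theta^2+o(1))(nh-nh_c)^2\big)\\
&+(1+o(1))S(nh)/n^2 .
\end{split}
\end{equation}
The expansion of $T$ shows that $S(\lambda)=O(\lambda^{-8})$ on $\frac12\mathbb N$. It also shows that
\[
S(\lambda)^{1/2}\ge c\lambda^{-3}\big(\operatorname{dist}(\lambda,\tfrac12\mathbb Z)-C/\lambda\big).
\]
In the range considered, $(nh)^{-8}\ll h^2\ll(nh)^{-6}$ for $h\sim h^*$.

Taking for $nh$ the point of $\frac12\mathbb Z$ nearest to $nh_c$ gives $\Delta_*\le\tau(\kappa+6c_2\theta^2\delta^2+o(1))$. Since $\tau=o(m^{-4/3})$, \eqref{local} shows that $h_{GM}\sim h^*$. Then \eqref{res2} forces $S(nh_{GM})=O(h_{GM}^2)$, so that $\operatorname{dist}(nh_{GM},\frac12\mathbb Z)\to0$. Hence $|nh_{GM}-nh_c|\ge\delta-o(1)$, and \eqref{res2} gives the matching lower bound.

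Finally, $A=5/7$ and $C_K=100/231$. Therefore $6c_2\theta^2=25\sigma^2/(77\theta)$ and $\kappa=-6c_2\theta^2/90$. $\Box$

\section{Appendix}

\subsection*{The interpolation operator}

If $e$ vanishes at $t_i$ and $t_{i+1}$ and has a bounded second derivative between them, then on that cell
\begin{equation}\label{green}
e(t)=-\int_{t_i}^{t_{i+1}}G_i(t,s)e''(s)\,ds .
\end{equation}
Here $G_i$ is the Green function of the cell. It satisfies $0\le G_i\le d_i$ and $\int G_i(t,s)\,ds=P_n(t)$.

For measures of the form given in Lemma \ref{structure}, define
\begin{equation}\label{forms}
\Lambda_1(\nu,\mu)=\frac{\alpha(0)a_\nu a_\mu}{f(0)},\qquad
\Lambda_2(\nu,\mu)=\frac1{12}\int_0^1\frac{\alpha\psi_\nu\psi_\mu}{f^2}+\frac{\alpha(0)\psi_\nu(0)a_\mu}{2f^2(0)} .
\end{equation}
These forms have the following property.
\begin{itemize}
\item[(N)] If $\nu\in\cN$ and $\Lambda_1(\nu,\nu)=0$, then $\nu\in\cN_0$. If also $\Lambda_2(\nu,\nu)=0$, then $\nu=0$.
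\end{itemize}
Indeed, the two conditions give $a_\nu=0$ and then $\psi_\nu=0$. So $\nu$ is a multiple of $\delta_1$, and $R(1,1)>0$ because $1\in T_n$.

\begin{lemma}\label{compact}
Let $u_n,u\in C^2([0,1])$. Write $\Pi_nu_n=R\mu_n$ with $\mu_n$ carried by $T_n$, and put $e_n=\Pi_nu_n-u_n$. Suppose that, along a subsequence, $\|u_n-u\|_\infty+\|u_n''-u''\|_1\to0$, $\|\mu_n\|$ is bounded, and $\mu_n\to\mu$ weakly. Then, along this subsequence:
\begin{itemize}
\item[(a)] $R\mu=u$ and $\|\mu_n\|\to\|\mu\|$;
\item[(b)] $n\nu(u_n)\to\Lambda_1(\nu,\mu)$ for $\nu\in\cN$, and $n^2\nu(u_n)\to\Lambda_2(\nu,\mu)$ for $\nu\in\cN_0$;
\item[(c)] if $u_n\to u$ in $C^2$, then $e_n=-P_n(\alpha\psi_\mu+o(1))$ uniformly on $J'$.
\end{itemize}
\end{lemma}
\textbf{Proof.} The functions $R\mu_n$ are uniformly Lipschitz, converge pointwise to $R\mu$, and equal $u_n$ on $T_n$. Hence $R\mu=u$, and Lemma \ref{structure} applies to $\mu$.

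Put $q_n=R_2\mu_n-u_n''$, so that $e_n''=q_n-\alpha\mu_n$ as distributions. Let $\ell_i$ be the piecewise linear hat function at $t_i$. Since $e_n$ vanishes on $T_n$, testing against $\ell_i$ gives
\begin{equation}\label{jump}
\alpha(t_i)\,\mu_n(\{t_i\})=\int\ell_i\,q_n,\qquad 2\le i\le n-1 .
\end{equation}
The functions $R_2\mu_n$ are uniformly bounded. So \eqref{jump} gives $|\mu_n|([t-\delta,t+\delta])\le C\delta+o(1)$ for $t\in\,]0,1[$ and small $\delta$. If $\tau_n\to t$, then $R^{(0,2)}(s,\tau_n)\to R^{(0,2)}(s,t)$ uniformly for $|s-t|\ge\delta/2$. Using a continuous cut-off around $t$ and letting $\delta\to0$, we get $R_2\mu_n(\tau_n)\to R_2\mu(t)$. Thus $R_2\mu_n\to R_2\mu$ boundedly and locally uniformly on $]0,1[$.

It follows that $q_n\to\alpha\psi_\mu$ in $L^1$. The convergence is locally uniform when $u_n\to u$ in $C^2$, and then \eqref{green} proves (c).

By \eqref{jump}, $\sum_{i=2}^{n-1}|\mu_n(\{t_i\})-\int\ell_i\psi_\mu|\to0$. The part of $\mu_n$ carried by $t_2,\dots,t_{n-1}$ therefore converges weakly to $\psi_\mu\,dt$, and its norm converges to $\int|\psi_\mu|$. By difference, $\mu_n(\{t_1\})\to a_\mu$ and $\mu_n(\{1\})\to a_\mu'$. This proves (a).

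For (b), formula \eqref{green} and the convergence of $q_n$ in $L^1$ give
\begin{equation}\label{bulk}
\int_{t_1}^1|e_n+P_n\alpha\psi_\mu|=o(n^{-2}).
\end{equation}
By Rolle's theorem, $|e_n'(t_1^+)|\le\int_{t_1}^{t_2}|q_n|\to0$. Moreover $e_n'(t_1^-)=e_n'(t_1^+)+\alpha(t_1)\mu_n(\{t_1\})$ and $\int_0^{t_1}|q_n|\to0$. Hence, uniformly on $[0,t_1]$,
\begin{equation}\label{first}
e_n(t)=-(t_1-t)\big(\alpha(0)a_\mu+o(1)\big).
\end{equation}
For $\nu\in\cN$ we have $\nu(R\mu_n)=\mu_n(R\nu)=0$. Since $e_n(1)=0$, this yields
\[
\nu(u_n)=-\nu(e_n)=-a_\nu e_n(0)-\int_0^1\psi_\nu e_n .
\]
We insert \eqref{bulk} and \eqref{first}, and use $nt_1\to1/f(0)$ and $\int_{t_i}^{t_{i+1}}P_n=d_i^3/12$. This gives (b). $\Box$

\begin{lemma}\label{stable}
For $u\in C^2([0,1])$ put
\[
N_n(u)=\|u\|_\infty+\|u''\|_1+n\sup_{\nu\in\cN,\,\|\nu\|\le1}|\nu(u)|+n^2\sup_{\nu\in\cN_0,\,\|\nu\|\le1}|\nu(u)| .
\]
\begin{itemize}
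\item[(a)] There are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $u$, the measure $\mu_n$ on $T_n$ with $R\mu_n=\Pi_nu$ satisfies $\|\mu_n\|\le CN_n(u)$.
\item[(b)] Let $u_n\to u$ in $C^2$ with $N_n(u_n)$ bounded. Suppose that $n\nu(u_n)$ converges for each $\nu\in\cN$, and that $n^2\nu(u_n)$ converges for each $\nu\in\cN_0$. Then the conclusions of Lemma \ref{compact} hold along the whole sequence. The measure $\mu$ is determined by $R\mu=u$ and the relations of Lemma \ref{compact}(b).
\end{itemize}
\end{lemma}
\textbf{Proof.} If (a) fails, there are functions $u_n$, along a subsequence, with $\|\mu_n\|=1$ and $N_n(u_n)\to0$. Extract a weak limit $\mu$. By Lemma \ref{compact}(a), $\mu\in\cN$ and $\|\mu\|=1$. Lemma \ref{compact}(b) with $\nu=\mu$ gives $\Lambda_1(\mu,\mu)=0$. Hence $\mu\in\cN_0$, and the same lemma gives $\Lambda_2(\mu,\mu)=0$. This contradicts (N).

In (b), the norms $\|\mu_n\|$ are bounded by (a), and Lemma \ref{compact} applies to every weak limit point. Let $\nu$ be the difference of two measures that satisfy $R\mu=u$ and the relations of Lemma \ref{compact}(b). Then $\nu\in\cN$ and $\Lambda_1(\nu,\nu)=0$. So $\nu\in\cN_0$ and $\Lambda_2(\nu,\nu)=0$. By (N), $\nu=0$. The limit point is therefore unique. $\Box$

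\subsection*{Oscillating integrals}

\begin{lemma}\label{osc}
Let $L$ have bounded variation and support in $[-1,1]$, and let $v$ be Lipschitz. Let $\chi$ be bounded and $1$-periodic with mean zero. Put
\[
I=\int\frac1hL\Big(\frac{x-t}h\Big)v(t)\chi(nF(t))\,dt .
\]
For small $h$, uniformly in $n$, in $x\in J$ and in $v$ with bounded Lipschitz norm,
\begin{itemize}
\item[(a)] $I=O(1/(nh))$;
\item[(b)] $I=v(x)\int L(z)\,\chi\big(nF(x)-nhf(x)z\big)\,dz+O(h)$.
\end{itemize}
\end{lemma}
\textbf{Proof.} The function $f\chi(nF)$ has a primitive which is $O(1/n)$. The remaining factor of the integrand has total variation $O(1/h)$. Integration by parts gives (a).

For (b), substitute $z=(F(x)-F(t))/(hf(x))$. Then $nF(t)=nF(x)-nhf(x)z$ exactly. For bounded $z$ we have $(x-t)/h=z+O(h)$ and $v(t)f(x)/f(t)=v(x)+O(h)$. It remains to note that
\[
\int\sup_{|y|\le Ch}|L(z+y)-L(z)|\,dz=O(h),
\]
since $L$ has bounded variation. $\Box$

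\begin{lemma}\label{average}
Uniformly in $h$, $\|Z\|_w^2=S(nh)+O(1/n)$. If $h\to0$ and $nh\to\infty$, then $\|Z\|_w^2=S(nh)+o(S(nh)+h^2)$.
\end{lemma}
\textbf{Proof.} For $x\in J$ put
\[
\Gamma(x,y)=\sqrt{w(x)}\,\frac{g'(x)}{f(x)}\,\zeta_{nhf(x)}(y),\qquad \rho(x)=\Big(\int_0^1\Gamma(x,y)^2dy\Big)^{1/2}.
\]
Then $\|Z\|_w^2=\int_J\Gamma(x,nF(x))^2dx$ and $S:=S(nh)=\int_J\rho^2$.

Writing $\zeta_\lambda(y)=\int\lambda^{-1}K(z/\lambda)\chi_1(y-z)\,dz$ shows that $|\partial_\lambda\zeta_\lambda|\le C/\lambda$. Hence $\Gamma(\cdot,y)$ and $\rho$ are bounded and Lipschitz, uniformly in $n$, $h$ and $y$. On a cell contained in $J$, the substitution $y=nF(x)$ gives
\[
\int_{t_i}^{t_{i+1}}\Gamma(t_i,nF(x))^2dx=d_i\,\rho(t_i)^2\big(1+O(1/n)\big).
\]
By the triangle inequality, the $L^2$ norms of $\Gamma(x,nF(x))$ and of $\rho$ over the union of these cells differ by $O(1/n)$. The two incomplete cells contribute at most $C(\sup\rho^2+n^{-2})/n$ to either squared norm. Thus
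\[
\big|\,\|Z\|_w^2-S\,\big|\le C\Big(\frac{\sqrt S}n+\frac1{n^2}+\frac{\sup\rho^2}n\Big),
\]
which proves the first claim. Since $\rho$ is Lipschitz, averaging over an interval of length $h$ gives $\sup\rho^2\le C(S/h+h^2)$. As $1/n=o(h)$, the second claim follows. $\Box$

\end{document}
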